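# Generic identification of causal effects by two instrumental variables when changes are conditionally uncorrelated

Claude

*Autonomous unpublished manuscript*

**Abstract**:

Let $Y=f(X,U)$ and $X=g(Z,U)$, where $X$ is scalar, $Z$ is independent of $U$, and $(X,Y)$ has a smooth positive density on a fixed rectangle. We study the condition that $\partial Y/\partial X$ and $\partial X/\partial Z$ are uncorrelated given $(X,Y,Z)$. It holds when either equation is monotone in a scalar disturbance, and also in models where neither is. With one instrument it can leave the mean response curve undetermined. With two continuous instruments, one of which raises $X$ on average, we prove the following for almost every first stage in a class of finite smoothness. Every sufficiently smooth model that satisfies the condition and fits the data gives the true average marginal effect and, under common support, the true distributions of the potential outcomes. The true model need not be assumed to satisfy the condition. We also prove a stability bound, and a version for analytic models that uses four instruments when $Y$ is scalar.

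## 1) Introduction

This paper concerns the causal effect of a continuous variable $X$ on a response $Y$ when subjects differ both in how $Y$ responds to $X$ and in how $X$ responds to an instrument $Z$. We use the model of Wong (2021a),

$$Y=f(X,U),\qquad X=g(Z,U),\tag{1}$$

where $U$ collects the unobserved causes and is independent of $Z$. Write $Y(x)=f(x,U)$, and let $\partial Y/\partial X$ and $\partial X/\partial Z$ be the derivatives of $f$ and $g$ at the subject's own values of $X$, $Z$ and $U$. The causal effect of interest is $\theta(x)=E\,Y'(x)$.

Wong showed that if the two random derivatives are uncorrelated given $Z$, then $\phi(z)=E(\partial Y/\partial X\mid Z=z)$ is identified. He noted that $\phi$ does not determine $\theta$, and asked what more must be assumed. The usual routes to $\theta$ restrict one of the two equations, as in the first two examples below.

Example 1: Suppose $Y=f(X,U_1)$ is strictly monotone in a scalar $U_1$, while $g$ is arbitrary. This is the model of instrumental variable quantile regression (Chernozhukov and Hansen 2005; Chernozhukov, Imbens and Newey 2007). It includes the additive model of Newey and Powell (2003) when the error is independent of $Z$. Here $\partial Y/\partial X$ is a function of $(X,Y)$.

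Example 2: Suppose $X=g(Z,U_1)$ is strictly monotone in a scalar $U_1$, while $f$ is arbitrary. This is the control variable model of Imbens and Newey (2009). Here $\partial X/\partial Z$ is a function of $(X,Z)$.

Example 3: Let $X$ be a price, $Y$ a quantity and $f$ a demand curve, and let $Z$ shift supply. Suppose two shocks $U_1,U_2$ each move both demand and supply, and that for each $z$ the map from shocks to price and quantity is one-to-one. In general neither Example 1 nor Example 2 applies. However, both derivatives are functions of $(X,Y,Z)$. We return to this example in section 4.

In all three examples, *the two derivatives are uncorrelated given $(X,Y,Z)$*. This is Wong's condition with the conditioning extended to every observed variable. We ask whether it identifies $\theta$ when the analyst does not know why it holds. We use the full distribution of $(X,Y,Z)$, and we consider a scalar $X$, a smooth positive density on a fixed rectangle, and a first instrument that raises $X$ on average at every value of $(X,Y,Z)$.

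The answer depends on the number of instruments. With one instrument, even under common support, the mean response curve in Example 3 can be replaced by an arbitrary smooth curve on any interior interval (Theorem 2). With two instruments, for almost every first stage in a class of finite smoothness, every smooth enough model that satisfies the condition and fits the data gives the true $\phi$ and, under common support, the true $\theta$ (Theorem 3). Among models with bounded derivatives, the error in $\phi$ and in averages of potential outcomes over the compliers is at most a constant times a power of the lack of fit (Theorem 4). Theorems 3 and 4 do not assume that the true model satisfies the condition. For scalar $Y$ and almost every first stage, an exact fit implies that it does.

The closest earlier results are the following. Wong (2021b) identifies $\theta$ under completeness when $Y'(x)$ is uncorrelated with the event $g(z,U)\le x$, which rules out selection on gains. Torgovitsky (2015), Holovchak et al. (2025) and Gunsilius (2026) keep a first stage that is monotone, or cyclically monotone, in a disturbance of the same dimension as $X$. Matzkin (2008) studies invertible systems, with restrictions on how the individual disturbances enter. Kasy (2014) proposed to allow unrestricted heterogeneity with one instrument, but that result was shown to be incorrect (Hoderlein et al. 2017). Chernozhukov et al. (2026) allow unrestricted heterogeneity and identify effects weighted by compliance. We know of no earlier identification theorem for a model that contains all three examples.

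Several ideas below are borrowed. Hoderlein and Mammen (2007) studied the mean of $\partial Y/\partial X$ given $(X,Y)$ for exogenous $X$. Genericity was used by Ekeland, Heckman and Nesheim (2004) for hedonic models, and by Chen et al. (2014) and Andrews (2017) for the completeness of linear operators. Our problem is nonlinear and the conclusion is global. The proof compares metric entropies, as Vitushkin and Kolmogorov did for superpositions of smooth functions (see Kolmogorov and Tikhomirov 1959). The construction for Theorem 2 uses the flow method of Moser (1965).

Section 2 turns the condition into a system of differential equations. Sections 3 and 4 treat one instrument and several instruments. All proofs are in section 5.

## 2) A system of equations for the causal effect

Let $X\in[0,1]$ and $Y\in[0,1]^d$, and put $D=[0,1]^{1+d}$. The instrument $Z$ takes values in $(0,1)^m$ and has full support there. The function $f$ is continuously differentiable in $x$, with uniformly bounded derivative. The function $g$ is continuously differentiable in $z$, with derivative bounded uniformly in $u$ on compact sets of $z$.

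Write $X_z=g(z,U)$, $Y_z=Y(X_z)$, $z=(z_1,z_{-1})$ and $\partial_i=\partial/\partial z_i$. An integral with no variable indicated is over $(x,y)\in D$. The conditions we use are these:

i) $Z$ is independent of $U$.

ii) Given $(X,Y,Z)$, each component of $\partial Y/\partial X$ is uncorrelated with each component of $\partial X/\partial Z$.

iii) For some $z_{-1}$, $X_z\to0$ as $z_1\to0$ and $X_z\to1$ as $z_1\to1$, in probability.

Under (i), conditioning on $Z=z$ means replacing $(X,Y)$ by $(X_z,Y_z)$. Condition (iii) is a common support condition on the observed distribution. It is needed for $\theta$ but not for $\phi$.

Let $p(x,y\mid z)$ be the conditional density of $(X,Y)$, and define

$$\alpha(x,y,z)=E\Big(\frac{\partial X}{\partial Z}\,\Big|\,x,y,z\Big)\in R^m,\qquad \beta(x,y,z)=E\Big(\frac{\partial Y}{\partial X}\,\Big|\,x,y,z\Big)\in R^d.$$

Put $w(x)=x(1-x)$. A triple $(p,\alpha,\beta)$, with $p$ a conditional density, is *regular of order $r$* if $p$, $\beta$ and $\alpha/w$ extend to $C^r$ functions on $D\times(0,1)^m$, and $p>0$ and $\alpha_1/w>0$ there. The factor $w$ reflects the fact that $X$ cannot be pushed out of $[0,1]$. Only the conditional mean $\alpha_1$ is required to be positive; individual responses may have either sign.

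<u>Theorem 1</u>: Suppose (i) and (ii) hold and the triple of the model is regular of order $r\ge1$. Then, for all $i,j,l$,

$$\partial_ip+\partial_x(p\alpha_i)+\operatorname{div}_y(p\alpha_i\beta)=0,\qquad \beta_l=0\ \text{ when } y_l\in\{0,1\},\tag{2a}$$

$$\partial_j(p\alpha_i)=\partial_i(p\alpha_j),\tag{2b}$$

$$\alpha_i\,\partial_j\beta=\alpha_j\,\partial_i\beta.\tag{2c}$$

For all $z,z'$ and every continuous $\chi$ on $D$,

$$\phi(z)=\int\beta p,\qquad E\int_{X_{z'}}^{X_z}\chi(x,Y(x))\,dx=\int_{z'}^{z}\Big(\int\chi\,p\,\alpha\Big)\cdot dz,\tag{3}$$

where the last integral is along the segment from $z'$ to $z$. If (iii) also holds, then for almost every $x$, and with $z_{-1}$ as in (iii),

$$Y(x)\text{ has density }\int_0^1p\,\alpha_1\,dz_1,\qquad \theta(x)=\iint\beta\,p\,\alpha_1\,dy\,dz_1.\tag{4}$$

Thus $\phi$ and $\theta$ are averages of the same function $\beta$, with weights $p$ and $p\alpha_1$. The data give $p$, and it remains to see whether the system (2) determines $\alpha$ and $\beta$. From now on a *solution* is any regular triple that satisfies (2), whether or not it comes from a model.

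## 3) The case of one instrument

When $m=1$, equations (2b) and (2c) are empty. Call a model *invertible* if $U$ takes values in $D$ and $u\mapsto(g(z,u),f(g(z,u),u))$ is a diffeomorphism of $D$ for each $z$. As in Example 3, such a model satisfies (ii).

<u>Theorem 2</u>: Let $m=d=1$ and $r\ge1$. Consider an invertible model that satisfies (i) and (iii), with $f$ and $g$ of class $C^{r+1}$ in all their arguments and with a triple regular of order $r+1$. Let $[x_1,x_2]\subset(0,1)$, and let $\mu^*:[x_1,x_2]\to(0,1)$ be any smooth function. Then there is a model that satisfies (i)–(iii), has a triple regular of order $r$, gives the same distribution of $(X,Y,Z)$, and has $E\,Y(x)=\mu^*(x)$ on $[x_1,x_2]$.

## 4) The case of two or more instruments

In this section we do not assume (ii) for the true model. Fix an integer $r\ge2$, the distribution of $U$, and a function $f$ that has $r$ continuous derivatives in $x$, bounded uniformly in $u$. Suppose $X$ depends on $U$ through a vector $V=V(U)\in[0,1]^k$, where $k$ is any finite number. The dimension of $U$, and the dependence between $V$ and the response curve $Y(\cdot)$, are unrestricted.

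Fix a $C^r$ function $g_0:(0,1)^m\times[0,1]^k\to[0,1]$, and consider the first stages

$$X=g_\xi(Z,V),\qquad g_\xi=g_0+w(g_0)\,\xi,\qquad\|\xi\|<1/2,\tag{5}$$

where $\xi(z,v)$ belongs to a Banach space $\mathcal B$. Each $g_\xi$ takes values in $[0,1]$, and it satisfies (iii) if $g_0$ does. We treat two cases.

**Case A.** $\mathcal B=C^s([0,1]^{m+k})$, where $s\ge r$ is an integer and

$$r(m-1)>(d+2)(s-r+1).\tag{6}$$

A triple is *admissible* if it is regular of order $r$.

**Case B.** $m\ge d+3$, and $\mathcal B$ consists of the real functions on $[0,1]^{m+k}$ that extend holomorphically to the polydisc of radius 2 about the origin and continuously to its closure. The norm is the supremum over the polydisc. A triple is *admissible* if it is regular and $p$, $\beta$, $\alpha/w$ are real analytic on $D\times(0,1)^m$.

Two instruments satisfy (6) whenever $s=r+1$ and $r>2d+4$. For scalar $Y$ one may take $r=7$ and $s=8$. With five instruments one may take $r=2$ and $s=3$.

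We use "almost every" in the sense of Hunt, Sauer and Yorke (1992). A Borel subset of $\mathcal B$ is *shy* if some compactly supported probability measure gives mass zero to all its translates. Countable unions of shy sets are shy, and shy sets have empty interior. In finite dimensions the shy sets are the Lebesgue null sets.

<u>Theorem 3</u>: Assume (i) and (5), in case A or case B. For all $\xi$ outside a set that is both shy and meagre, the following holds. If $(p,\alpha,\beta)$ is any admissible solution of (2) in which $p$ is the true conditional density, then

a) the formulas (3) hold, and under (iii) $Y(x)$ has the density in (4) for almost every $x$;

b) if $d=1$, then $\alpha$ and $\beta$ are the true conditional means, and condition (ii) holds;

c) if $V=U$, then $\partial Y/\partial X=\beta(X,Y,Z)$ almost surely.

In particular, any model that satisfies (i) and (ii), has an admissible triple, and reproduces the distribution of $(X,Y,Z)$ has the true $\phi$ and, under (iii), the true $\theta$.

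The competing model need not be close to the true one or have the form (5), and its disturbance can have any dimension. In case A it may also be less smooth than the truth, to the extent that (6) allows.

By (b) and Theorem 1, for scalar $Y$ and almost every $\xi$, an admissible solution fits the data *if and only if* the true model satisfies (ii) and has an admissible triple. So a failure of (ii) shows up as a failure to fit. Genericity plays the role here that it plays in justifying faithfulness for graphical models (Meek 1995). Part (c) recovers subject-level effects. Since $d$ is arbitrary, it covers invertible models with disturbances of any finite dimension, provided enough responses are measured and the smoothness satisfies (6).

<u>Example 3</u> (continued): Let $V=U$ be uniform on the unit square, and define $g_0$ and $f$ by

$$\operatorname{logit}X=\operatorname{logit}U_1+\operatorname{logit}Z_1-(Z_1+\dots+Z_m)U_2,\qquad Y=U_2+\tfrac12X^2U_1U_2(1-U_2).$$

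Subjects change ranks in both equations, and (iii) holds. Every first derivative satisfies

$$\partial\operatorname{logit}g_\xi=(1+O(\|\xi\|))\,\partial\operatorname{logit}g_0+O(\|\xi\|),$$

uniformly in $(z,u)$. The derivatives of $\operatorname{logit}g_0$ in $u_1$, $u_2$ and $z_1$ are respectively equal to $1/w(u_1)$, negative, and at least 3. Also $f_{u_2}\ge1/2$ and $0\le f_{u_1}\le1/8$.

Hence for all small $\xi$, both $g_{u_1}$ and the Jacobian $g_{u_1}f_{u_2}-g_{u_2}f_{u_1}$ are positive on the closed square. Along each level curve of $X$, $Y$ increases from 0 to 1, so the model is invertible. Its triple is regular of order $s-1$ in case A and analytic in case B.

Now take $s=12$ and $r=10$. With one instrument, Theorem 2 shows that identification fails for *every* small $\xi$. With two, Theorem 3 shows that $\theta$ and the subject-level derivatives are identified for *almost every* small $\xi$. So the number two cannot be lowered.

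Our last result allows the fit to be approximate. Let $Q,Q'$ be closed cubes in $(0,1)^m$, with $Q$ in the interior of $Q'$, and let $N\ge1$. Let $\mathcal S$ be the set of solutions on $D\times Q'$ for which $p$, $\beta$, $\alpha/w$ have $C^r$ norm at most $N$ and $p\alpha_1/w\ge1/N$. The *misfit* of a solution is the Wasserstein distance

$$\sup_{z\in Q'}\ \sup_{\operatorname{Lip}(\psi)\le1}\Big|E\psi(X_z,Y_z)-\int\psi\,p(\cdot\mid z)\Big|.$$

<u>Theorem 4</u>: Assume (i) and (5), in case A. There is $\kappa>0$, depending only on $(r,s,m,d,k)$, with the following property. For every $\xi$ outside a shy set and all $Q,Q',N$, there is a constant $C$ such that any solution in $\mathcal S$ with misfit $\delta$ satisfies both formulas in (3) up to an error of at most $C\delta^\kappa$, for all $z,z'\in Q$ and $\|\chi\|_{C^r}\le1$.

This suggests an estimator:

Step 1: Estimate the distribution of $(X,Y)$ given $Z=z$ by local averaging in $z$.

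Step 2: Choose a solution in $\mathcal S$ whose distance from this estimate is at most twice the smallest possible.

Step 3: Substitute the solution into (3).

If the true triple lies in $\mathcal S$ and Step 1 has error $\hat\delta$, the chosen solution has misfit at most $3\hat\delta$. For almost every $\xi$, a polynomial rate in Step 1 therefore gives a polynomial rate in Step 3. The exponent $\kappa$ from our proof is small, and we do not address the computation in Step 2.

The exceptional sets depend on $f$, $g_0$ and the distribution of $U$, and we give no way to decide whether a particular $\xi$ is exceptional. In case A they might contain every infinitely differentiable $\xi$. Case B shows that identification does not depend on roughness of the first stage. We do not know whether $d+3$ instruments are needed there.

## 5) Proofs

### Proof of Theorem 1

For $\psi\in C^1(D)$, differentiate $E\psi(X_z,Y_z)$ under the expectation, condition on $(X_z,Y_z)$, and use (ii). This gives

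$$\partial_i\int\psi\,p=\int(\psi_x+\beta\cdot\nabla_y\psi)\,p\,\alpha_i.\tag{7}$$

For a regular triple, $\alpha=0$ at $x=0,1$ and $p\alpha_1>0$ for $0<x<1$. Integration by parts then shows that (7) for all $\psi$ is equivalent to (2a), including its boundary condition. In particular, every solution satisfies (7).

For continuous $\chi$, the functions

$$z\mapsto E\int_0^{X_z}\chi(x,Y(x))\,dx,\qquad z\mapsto E\int_0^{X_z}\chi(x,Y(x))\,Y_l'(x)\,dx$$

have gradients $\int\chi p\alpha$ and, by (ii), $\int\chi p\beta_l\alpha$. Their mixed partial derivatives agree and $\chi$ is arbitrary. Hence (2b) holds and $\partial_j(p\beta_l\alpha_i)=\partial_i(p\beta_l\alpha_j)$, which together give (2c).

Integrating the first gradient gives the second formula in (3). The first formula is the law of iterated expectations.

Under (iii), integrate both gradients over $0<z_1<1$. For $\chi\ge0$, monotone convergence gives

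$$\int_0^1E\chi(x,Y(x))\,dx=\int_0^1\Big(\int\chi p\alpha_1\Big)dz_1,$$

which is the first part of (4). The second part follows in the same way by dominated convergence, since $\beta$ is bounded. ∎

### Proof of Theorem 2

Put $J=p\alpha$, $\bar J(x,z)=\int J\,dy$ and $\mu(x)=E\,Y(x)$. By (2a), $\bar J=-\partial_zP(X_z\le x)$. By (iii), $\int_0^1\bar J\,dz=1$, and the integral converges uniformly on $[x_1,x_2]$. So (4) gives $\mu(x)=\iint yJ\,dy\,dz$ at every point of that interval.

Choose $\varepsilon>0$ with $\varepsilon<\mu^*<1-\varepsilon$. Choose smooth functions $\lambda_1(x),\lambda_2(z)$ with values in $[0,1]$ and compact support in $(0,1)$, such that on $[x_1,x_2]$

$$\lambda_1=1,\qquad c(x):=\int\lambda_2\bar J\,dz\ge1-\varepsilon.$$

On that interval $R(x)=\mu(x)-\iint\lambda_2\,yJ\,dy\,dz$ lies in $[0,\varepsilon]$. Hence $(\mu^*-R)/c$ is a $C^{r+1}$ function with values in $(0,1)$. Extend it to $[0,1]$, and let $q(y\mid x)$ be the exponential tilt of the uniform density that has this mean. Define

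$$\tilde J=(1-\lambda_1\lambda_2)J+\lambda_1\lambda_2\bar Jq,\qquad \Psi=\int_0^y(\tilde J-J)\,dy',\qquad \tilde\alpha=\frac{\tilde J}{p},\qquad \tilde\beta=\frac{J\beta-\Psi_x}{\tilde J}.$$

The function $\Psi$ vanishes at $y=0,1$ and off the support of $\lambda_1\lambda_2$. It follows that $(p,\tilde\alpha,\tilde\beta)$ is a solution, regular of order $r$, which equals the original triple off that support.

We now build a model with this triple. Let $(z_-,z_+)$ contain the support of $\lambda_2$, with $0<z_-<z_+<1$. By invertibility, the original paths solve $d(X_z,Y_z)/dz=(\alpha,\alpha\beta)$. Let each subject keep its path up to $z_-$ and then follow the field $(\tilde\alpha,\tilde\alpha\tilde\beta)$. This field is tangent to the boundary of $D$. Its flow therefore consists of diffeomorphisms of $D$, and by (2a) it carries $p(\cdot\mid z_-)$ to $p(\cdot\mid z)$. After $z_+$, the new path of subject $u$ is the old path of some subject $T(u)$.

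Subjects with $X\in\{0,1\}$ do not move, and keep their response curves. For the others $X$ increases strictly along the path, so the path is the graph of a function of $x$ with slope $\tilde\beta$. Continue this function by $f(\cdot,u)$ on the left and by $f(\cdot,T(u))$ on the right. The result is a $C^1$ response curve with uniformly bounded slope.

The new model has the same observed distribution. It satisfies (ii) because $(X,Y,Z)$ determines $U$, and its triple is $(p,\tilde\alpha,\tilde\beta)$. By (4), its mean response on $[x_1,x_2]$ is

$$\iint y\tilde J\,dy\,dz=R+c\cdot\frac{\mu^*-R}{c}=\mu^*.\qquad∎$$

### Proof of Theorems 3 and 4

The idea is that by (2b) and (2c) a solution is locally described by functions of only $d+2$ variables. We show that a solution which fits but gives a wrong answer pins down one component of $\xi$. There are too few solutions to do this for more than a null set of $\xi$.

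Fix $Q,Q',N$. In case B, restrict $\mathcal S$ further to triples for which $p,\beta,\alpha/w$ extend holomorphically, with modulus at most $N$, to the complex $1/N$-neighborhood of $D\times Q'$. Countably many choices of $(Q,Q',N)$ cover all cases, so it suffices to treat one. Constants $C,c>0$ may depend on these choices and on the fixed data, but not on $\xi$, on the solution, or on the parameters $\varepsilon,\delta,\eta,j$ below. We take $\varepsilon$ small.

**Step 1: The exceptional sets.** Suppose $\tau(x,y,z)\in R^d$ is $C^r$ and $\tau_l=0$ when $y_l\in\{0,1\}$. The flow of $dy/dx=\tau$ preserves $[0,1]^d$. Hence for $C^r$ data $\chi,\psi_0$ and any $x_0\in[0,1]$, the problem

$$\psi_x+\tau\cdot\nabla_y\psi=\chi(x,y),\qquad\psi(x_0,y,z)=\psi_0(y)\tag{8}$$

is solved by integrating along the flow. The $C^r$ norm of $\psi$ in $(x,y,z)$ is bounded in terms of those of $\tau,\chi,\psi_0$.

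Given $\xi$ and a solution in $\mathcal S$, define

$$\Delta(z,\psi,b)=E\Big[b(V)\,\nabla_y\psi(X_z,Y_z)\cdot\big(f_x(X_z,U)-\beta(X_z,Y_z,z)\big)\Big].$$

Let $\psi^z$ denote the function on $D$ given by (8) with $\tau=\beta$, $\chi=0$ and some $x_0,\psi_0$ with $\|\psi_0\|_{C^r}\le1$. For $j\in\{0,1,\dots\}^k$ put $b_j(v)=\prod_l\cos(\pi j_lv_l)$ and $|j|=\max_l j_l$.

Let $O(\varepsilon,\delta)$ be the set of $\xi$ with $\|\xi\|<1/2$ for which some solution in $\mathcal S$ has misfit less than $\delta$ and satisfies

$$\big|\Delta\big(z,\psi^z,w(g_0(z,\cdot))\,b_j\big)\big|>\varepsilon\tag{9}$$

for some $z\in Q$, some $x_0,\psi_0$, and some $|j|\le1/\varepsilon$. The misfit and the left side of (9) change by at most $C\|\xi-\xi'\|$ when $\xi$ is replaced by $\xi'$. So $O(\varepsilon,\delta)$ is open.

**Step 2: Outside $O(\varepsilon,\delta)$ the errors are small.** Suppose $\delta\le\varepsilon$, $\xi\notin O(\varepsilon,\delta)$, and a solution in $\mathcal S$ has misfit less than $\delta$. Choose $h$ of order $\varepsilon^{1/(4k+4)}$ with $1/h$ an integer. We claim that

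$$|\Delta(z,\psi,b)|\le Ch\qquad\text{for }z\in Q,\ \|\psi\|_{C^r}\le1,\ \|b\|_{\rm Lip}\le1,\tag{10}$$

where $\|b\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

By Jackson's theorem, a function $b$ with $\|b\|_{\rm Lip}\le L$ is within $CL/n$ of a combination of the $b_j$ with $|j|\le n$, and the coefficients are at most $CL$. Taking $n=\lfloor\varepsilon^{-1/(k+1)}\rfloor$ gives

$$|\Delta(z,\psi^z,w(g_0)b)|\le CL\big(n^{-1}+(n+1)^k\varepsilon\big)\le CLh^4.\tag{11}$$

Let $u_l(x)$ be the piecewise linear partition of unity with nodes $lh$. Since $X_z$ is a function of $V$, we have $\Delta(z,\psi,b)=\sum_l\Delta(z,\psi,b\,u_l(X_z))$. The first two and last two terms total at most $C(h+\delta/h)\le Ch$, because $p\le N$ and the misfit is less than $\delta$.

In each remaining term, replace $\psi$ by the function $\psi^z$ with $x_0=lh$ and $\psi_0=\psi(lh,\cdot)$. The $y$-gradients differ by at most $Ch$ on the support of $u_l$, so the total change is at most $Ch$. Where $u_l(g_\xi)\ne0$ we have $w(g_0)\ge\frac49w(g_\xi)\ge ch$. Hence $b\,u_l(g_\xi)/w(g_0)$, extended by zero, has Lipschitz norm at most $Ch^{-2}$. By (11) each term is at most $Ch^2$. There are fewer than $1/h$ terms, which proves (10).

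Next we show that the errors in (3) are at most $Ch$ for $z,z'\in Q$ and $\|\chi\|_{C^r}\le1$. For the first formula, take $\psi=y_l$ and $b=1$ in (10), and apply the misfit bound to $\beta_l$. For the second, solve (8) with $\tau=\beta$, the given $\chi$, and $\psi_0=0$. The chain rule and (7) give

$$\partial_i\Big[E\psi(X_z,Y_z,z)-\int\psi p\Big]=\Big[E(\partial_i\psi)(X_z,Y_z,z)-\int(\partial_i\psi)p\Big]+\Delta(z,\psi,\partial_ig_\xi)+E\big[\chi(X_z,Y_z)\,\partial_ig_\xi\big]-\int\chi p\alpha_i.$$

The two differences in large brackets are at most $C\delta$, and $\Delta$ is at most $Ch$. Integrating from $z'$ to $z$ gives the assertion.

**Step 3: A local description of the solutions.** Fix $z^\circ\in Q$ and a solution in $\mathcal S$. By (2b), the function

$$K(x,y,z)=\int_{z^\circ}^z(p\alpha/w)\cdot dz$$

has $\nabla_zK=p\alpha/w$. In particular $\partial_1K\ge1/N$.

Let $\rho_1$ be the distance from $Q$ to the boundary of $Q'$ in the maximum norm, and put $t_0=\rho_1/(2N)$. Choose $\rho\le\rho_1$, independent of $z^\circ$ and of the solution, such that $|K|\le t_0$ on the cube $Q^\circ=\{|z-z^\circ|_\infty\le\rho\}$. For $|t|\le t_0$ and $|z_{-1}-z_{-1}^\circ|_\infty\le\rho$, the equation $K=t$ has a unique root $z_1=\zeta(x,y,t,z_{-1})$ with $|z_1-z_1^\circ|\le\rho_1$, and $\|\zeta\|_{C^r}\le C$.

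For $i\ge2$, the derivative of $\beta(x,y,\zeta,z_{-1})$ in $z_i$ is $\partial_i\beta-(\alpha_i/\alpha_1)\partial_1\beta$, which vanishes by (2c). So there is a function $B$ on $D\times[-t_0,t_0]$ with

$$\beta(x,y,z)=B(x,y,K(x,y,z))\quad\text{on }D\times Q^\circ,\qquad\|B\|_{C^r}\le C.$$

Integrating (7) now gives, for $\psi\in C^1(D)$ and $z\in Q^\circ$,

$$\int\psi\,p(\cdot\mid z)=\int\psi\,p(\cdot\mid z^\circ)+\int w\Big\{\psi_xK+\nabla_y\psi\cdot\int_0^KB(x,y,t)\,dt\Big\}.\tag{12}$$

In case B, the holomorphic inverse function theorem shows that $B$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of its domain.

Let $\mathcal N(\eta)$ be the number of sets of diameter $\eta$, in the supremum norm, needed to cover all pairs $(p(\cdot\mid z^\circ),B)$. These are functions of at most $d+2$ variables. The entropy bounds of Kolmogorov and Tikhomirov (1959) for $C^r$ balls and for bounded holomorphic functions give

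$$\log\mathcal N(\eta)\le C\eta^{-(d+2)/r}\ \text{ in case A},\qquad \log\mathcal N(\eta)\le C\big(\log(1/\eta)\big)^{d+3}\ \text{ in case B}.\tag{13}$$

**Step 4: A random first stage.** For an arbitrary $\xi_0\in\mathcal B$, let

$$\xi=\xi_0+\sum_jc_j\,b_j(v)\,a_j(z),$$

where the $a_j$ are independent copies of a random function $a$.

In case A, choose $\sigma>s$ such that (6) still holds with $\sigma$ in place of $s$. Let $\Lambda\ne0$ be smooth with compact support in $(0,1)^{m-1}$. With independent random signs $\omega_{n\nu}$, put

$$c_j=(1+|j|)^{-(s+k+1)},\qquad a(z)=\sum_{n\ge1}2^{-n\sigma}\sum_{\nu\in\{0,\dots,2^n-1\}^{m-1}}\omega_{n\nu}\,\Lambda(2^nz_{-1}-\nu).$$

Note that $a$ does not depend on $z_1$.

In case B, with $\omega_\nu$ independent and uniform on $[-1,1]$, put

$$c_j=e^{-|j|^2},\qquad a(z)=\sum_{\nu\in\{0,1,\dots\}^m}3^{-(\nu_1+\dots+\nu_m)}\,\omega_\nu z^\nu.$$

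In both cases the series converge in $\mathcal B$, uniformly in the random coefficients. So $\xi-\xi_0$ has a compactly supported distribution.

The left side of (9) is Lipschitz in $z$ with constant $C$. If $\xi\in O(\varepsilon,\delta)$, then (9) therefore holds with $\varepsilon/2$ in place of $\varepsilon$ at some point $z^\circ$ of a fixed grid of $C\varepsilon^{-m}$ points in $Q$.

Fix $z^\circ$ and $j$, and condition on all the random functions other than $a_j$. To each value of $a_j$ for which this event occurs, attach a solution and a pair $x_0,\psi_0$ that witness it. Sort these values into at most $C\mathcal N(\eta)/\varepsilon$ *classes*, so that within a class the pairs $(p(\cdot\mid z^\circ),B)$ differ by at most $\eta$ and the numbers $a_j(z^\circ)$ differ by at most $c_*\varepsilon$. Here $c_*$ is a small constant chosen below. If $\pi_*$ bounds the probability of the closure of every class, then

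$$P\big(\xi\in O(\varepsilon,\delta)\big)\le C\varepsilon^{-(m+k+1)}\,\mathcal N(\eta)\,\pi_*.\tag{14}$$

**Step 5: Each class is small.** Take two members of a class, and mark the objects attached to the second with a prime. Then $\xi-\xi'=b_jA$, where $A=c_j(a_j-a_j')$. Define

$$\tau(x,y,z)=\int_0^1B\big(x,y,K'+\lambda(K-K')\big)\,d\lambda,\qquad W(x,y,t)=\int_0^t(B-B')(x,y,t')\,dt'.$$

Then $|W|\le C\eta$ and

$$\int_0^KB\,dt-\int_0^{K'}B'\,dt=\tau\,(K-K')+W(x,y,K').$$

Let $\psi$ solve (8) with this $\tau$, with $\chi=0$, and with the $x_0,\psi_0$ of the first member. Subtract the two versions of (12). The terms containing $K-K'$ cancel, and for $z\in Q^\circ$ we obtain

$$A(z)M(z)=e(z)-e'(z)+\int\psi(\cdot,z)\,(p-p')(\cdot\mid z^\circ)+\int w\,\nabla_y\psi\cdot W(x,y,K').\tag{15}$$

Here $e(z)=E\psi(X_z,Y_z,z)-\int\psi\,p(\cdot\mid z)$, and $e'$ is the same expression for the second member, with the same $\psi$. The left side of (15) is $E\psi(X_z,Y_z,z)-E\psi(X'_z,Y'_z,z)$. Thus, with $x_\lambda=X_z'+\lambda(X_z-X_z')$,

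$$M(z)=E\Big[w(g_0(z,V))\,b_j(V)\int_0^1\frac{d}{dx}\psi(x,f(x,U),z)\Big|_{x=x_\lambda}\,d\lambda\Big].$$

We have $\|M\|_{C^{r-1}}\le C$. Also $|e|\le C\delta$ and $\|e\|_{C^r}\le C$, and likewise for $e'$.

At $z^\circ$ we have $K=K'=0$, so $\tau=\beta$ and $\psi=\psi^{z^\circ}$ there. Hence $M(z^\circ)$ is within $C|A(z^\circ)|\le Cc_*\varepsilon$ of $\Delta(z^\circ,\psi^{z^\circ},w(g_0)b_j)$. For small $c_*$ this gives $|M(z^\circ)|\ge\varepsilon/4$. Since $M$ is Lipschitz, it has constant sign and modulus at least $\varepsilon/8$ on a cube $I$ of side $c\varepsilon$ centered at $z^\circ$, interior to $Q^\circ$. By (15),

$$\sup_I|A|\le C(\eta+\delta)/\varepsilon.\tag{16}$$

In case A we improve (16) by $r-1$ derivatives. This improvement is what makes two instruments enough. Let $H(z_1)$ be a smooth probability density supported in the first side of $I$, with $\|H\|_{C^{r-1}}\le C\varepsilon^{-r}$. Integrate (15) against $H$. As $A$ does not depend on $z_1$, the left side becomes $A\bar M$, where $\bar M=\int HM\,dz_1$ satisfies $\|1/\bar M\|_{C^{r-1}}\le C\varepsilon^{-r}$.

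In the last term of (15), substitute $z_1=\zeta'(x,y,t,z_{-1})$. The term becomes

$$\int_D\int_{-t_0}^{t_0}w(x)\,H(\zeta')\,\partial_t\zeta'\ \nabla_y\psi(x,y,\zeta',z_{-1})\cdot W(x,y,t)\,dt\,dx\,dy.$$

Now $z_{-1}$ no longer appears in $W$. So the $C^{r-1}$ norm of this function of $z_{-1}$ is at most $C\varepsilon^{-r}\eta$. The preceding term of (15) has $C^{r-1}$ norm at most $C\eta$. For $e$ and $e'$, the interpolation inequality on $Q^\circ$,

$$\|e\|_{C^{r-1}}\le C\|e\|_\infty^{1/r}\|e\|_{C^r}^{1-1/r},$$

gives the bound $C\delta^{1/r}$. Dividing by $\bar M$ and $c_j$, we conclude that

$$\|a_j-a_j'\|_{C^{r-1}(I)}\le C\varepsilon^{-L_0}(\eta+\delta^{1/r}),\qquad L_0=2r+s+k+1.\tag{17}$$

The bounds (16) and (17) extend to the closure of the class.

**Step 6: Counting.** In case A, choose $\gamma\in(0,1)$ so small that

$$\big(\sigma-r+1+(L_0+1)\gamma\big)\frac{d+2}{r}<(1-\gamma)(m-1).\tag{18}$$

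Put

$$\varepsilon_n=2^{-\gamma n},\qquad\eta_n=\varepsilon_n^{L_0+1}\,2^{-n(\sigma-r+1)},\qquad\delta_n=\eta_n^r.$$

The bound in (17) is then $C\varepsilon_n2^{-n(\sigma-r+1)}$.

For large $n$, at least $c\,2^{n(1-\gamma)(m-1)}$ of the bumps of level $n$ are supported in the projection of $I$ on the coordinates $z_{-1}$. Their supports are disjoint. Changing any of their signs changes $a_j$ by at least $c\,2^{-n(\sigma-r+1)}$ in $C^{r-1}(I)$. So for large $n$, given all the other signs, at most one choice of these signs puts $a_j$ in the closure of a given class. Therefore we may take

$$\log\pi_*\le-c\,2^{n(1-\gamma)(m-1)}.$$

By (13) and (18), $\log\mathcal N(\eta_n)$ is of smaller order. Thus (14) gives $\sum_nP(\xi\in O(\varepsilon_n,\delta_n))<\infty$. This holds for every $\xi_0$, so by the Borel–Cantelli lemma the set $\limsup_nO(\varepsilon_n,\delta_n)$ is shy.

In case B, fix $\varepsilon$, take $\delta=\eta$, and let constants depend on $\varepsilon$. Condition on the coefficients of $a_j$ of total degree greater than $n$. A polynomial of degree at most $n$ that is bounded by 1 on $I$ has coefficients at most $C^n$, by Bernstein's growth bound in each variable and Cauchy's formula. By (16), each of the $\binom{n+m}{m}$ remaining variables $\omega_\nu$ is therefore confined, within a class, to an interval of length $C_1^n\eta$.

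Taking $\eta=(2C_1)^{-n}$ gives $\log\pi_*\le-cn^{m+1}$, while $\log\mathcal N(\eta)\le Cn^{d+3}$. Since $m\ge d+3$, (14) shows that $P(\xi\in O(\varepsilon,\delta))\to0$ as $\delta\to0$.

**Step 7: Conclusion.** For Theorem 4, let $\xi$ lie outside $\limsup_nO(\varepsilon_n,\delta_n)$. By Step 2, for all large $n$, a misfit below $\delta_n$ implies errors of at most $C\varepsilon_n^{1/(4k+4)}$. Both sequences are geometric, and the errors are bounded over $\mathcal S$. This gives the bound $C\delta^\kappa$, with

$$\kappa=\frac{\gamma}{(4k+4)\,r\,\big(\sigma-r+1+(L_0+1)\gamma\big)}$$

and with a constant that may now depend on $\xi$.

For Theorem 3, put $\mathcal E(\varepsilon)=\bigcap_{n}O(\varepsilon,1/n)$. By Step 6 this set is shy in both cases. By the continuity noted in Step 1, its closure in the ball $\|\xi\|<1/2$ lies in $\mathcal E(\varepsilon/2)$, which has empty interior. Hence $\bigcup_n\mathcal E(1/n)$ is shy and meagre.

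Let $\xi$ lie outside this union, and take a solution with misfit zero. Letting $\varepsilon\to0$ in Step 2 shows that (3) holds exactly, and that

$$\Delta(z,\psi,b)=0\quad\text{for all smooth }\psi\text{ and all Lipschitz }b.\tag{19}$$

Formula (3) extends to continuous $\chi$ by uniform approximation, and to all $z,z'$ as $Q$ exhausts $(0,1)^m$. Under (iii) it yields the density of $Y(x)$ as in the proof of Theorem 1. This proves (a).

If $d=1$, then (19) says that $E(f_x(X_z,U)\mid V,Y_z)=\beta(X_z,Y_z,z)$. Since $X_z$ and $\partial g_\xi/\partial z$ are functions of $V$, it follows that $\beta$ is the true conditional mean and that (ii) holds. Differentiating the second formula in (3) gives $E[\chi(X_z,Y_z)\,\partial_ig_\xi]=\int\chi p\alpha_i$ for all $\chi$. So $\alpha$ is the true conditional mean as well, which proves (b).

If $V=U$, taking $\psi=y_l$ in (19) proves (c).

Finally, by Theorem 1 the triple of a competing model is a solution, and (3) and (4) give that model's own $\phi$ and potential outcome distributions. By (a) these are the true ones. The two mean response curves are continuous and agree almost everywhere, so their derivatives $\theta$ agree. ∎
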